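# ONLINE FACILITY LOCATION WITH SHIFTED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online facility location, one offline sample from each client distribution gives a constant competitive ratio. Sample noise $\ell$ raises the ratio to $\Theta(\Lambda(\ell))$, where $\Lambda(x)\approx\log x/\log\log x$. This bound can treat a systematic error, such as a common offset, as a corruption of the whole sample. We determine how far it can be improved for such errors in Euclidean space.

Suppose that the time-indexed sample is off by one unknown translation, in addition to noise $\ell$, and that the benchmark is the best solution with at most $k$ facilities. We show that the optimal ratio for $n$ clients is $\Theta(\Lambda(k+\ell)+\log\log n)$. Thus one unknown real number rules out a constant ratio even for a single cluster. For $\sqrt n$ clusters, it leaves no asymptotic advantage over having no sample. Both facts hold on the line, even if the distributions are known exactly up to the translation. For an unknown isometry of $\mathbb R^d$, with $k=1$ and $\ell=0$, the optimal ratio is $\Theta(\min\{\Lambda(n),\,d\log\log n/\log(d+1)\})$. Our upper bounds place no limit on running time.

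## 1 INTRODUCTION

In online facility location, clients arrive one at a time and are connected irrevocably to open facilities. The objective is the total opening and connection cost. The optimal worst-case ratio is $\Theta(\Lambda(n))$ (Meyerson, 2001; Fotakis, 2008). If the clients come from independent distributions, one sample from each brings the ratio down to a constant (Gupta et al., 2024). The paper *Learning-Augmented Facility Location with Samples* (Anonymous, 2027) makes this robust. It obtains ratio $O(\Lambda(\ell))$, where $\ell$ is the number of corrupted samples or the summed $\ell_1$ error of the sampling distributions, and it proves a matching lower bound.

That lower bound erases an entire hard instance from the sample. Many errors are much simpler: old data may come from a miscalibrated instrument, or be recorded in a different coordinate system. An arbitrarily small offset can have $\ell_1$ error $2n$, in which case the guarantee above is just the worst-case one. Yet the sample is perfect apart from a few unknown parameters, which the algorithm could estimate from the clients. For point-mass distributions, the first client already reveals the offset. One might therefore expect a constant ratio in general. We show that this is false, and we find the correct rates.

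**Our Contributions.** We work in Euclidean space and compare with the best solution that uses at most $k$ facilities.

- **Lower Bound for Translations.** One unknown translation of the line, together with noise $\ell$, forces ratio $\Omega(\Lambda(k+\ell)+\log\log n)$ (Theorem 3.1). The term $\Lambda(k)$ comes from a construction in which a shift advances a binary counter in every cluster at once. Taking $k=\sqrt n$ and $\ell=0$ shows that the bound of Anonymous (2027) is tight even when the entire error is a single translation.
- **Lower Bound for Isometries.** An unknown isometry of $\mathbb R^d$ forces ratio $\Omega(\min\{\Lambda(n),\,d\log\log n/\log(d+1)\})$, already for $k=1$ and $\ell=0$ (Theorem 3.2).
- **Matching Algorithms.** We match the first bound for all $k$ and $\ell$, in every dimension and both noise models, without knowing $k$ or $\ell$ (Theorem 4.1). When $k+\ell$ is polylogarithmic, this improves $O(\Lambda(n))$ to $O(\log\log n)$. We match the second bound for $k=1$ and $\ell=0$ (Theorem 4.2). Both algorithms allow non-uniform opening costs and use the time indices of the sample. We do not claim that they are efficient.

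### 1.1 RELATED WORK

**Facility location with samples.** The closest work is Anonymous (2027). We use its noise models, its analysis of Meyerson's algorithm, and its idea of paying for advice out of that algorithm's spending. Hebbar et al. (2026) give tight bounds when the advice is a corrupted random subset of an adversarial input, extending Argue et al. (2022). These error measures count altered samples or altered probability mass, and ignore any structure in the alteration.

**Geometric prediction errors.** Jiang et al. (2022) and Fotakis et al. (2025) measure the distance between predicted and optimal facilities. Azar et al. (2022) measure the cost of matching predicted clients to real ones. Their guarantees deteriorate as the displacement grows, while ours do not depend on its size.

**Techniques.** Our lower bounds combine the nested regions of Fotakis (2008) with the bit-flipping method of Le Cam and Assouad (see Tsybakov, 2009). The counter is the dyadic odometer of symbolic dynamics, and the $\sin^2$ weights are the classical minimizer of Fisher information on an interval. We align samples by minimizing a kernel discrepancy, a known method in registration and robust estimation (Tsin & Kanade, 2004; Chérief-Abdellatif & Alquier, 2022). Doubly exponential schedules appear in batched bandits (Perchet et al., 2016), and determinant potentials in linear bandits (Abbasi-Yadkori et al., 2011).

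**Roadmap.** Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 states what remains open. Two technical lemmas are proved in Section A of the appendix.

## 2 PRELIMINARIES

Clients are points of $\mathbb R^d$ with the Euclidean norm $|\cdot|$. The set of facilities is either finite, with costs $c_f\ge1$, or all of $\mathbb R^d$, with unit costs. For a multiset $Y$, let

$$\mathrm{OPT}_k(Y):=\min_{|F|\le k}\Big(\sum_{f\in F}c_f+\sum_{v\in Y}\operatorname{dist}(v,F)\Big),$$

and let $\mathrm{OPT}(Y)$ be the unrestricted minimum.

The input $X=(v^1,\dots,v^n)$ has independent entries $v^i\sim D_i$. The algorithm receives an indexed sample $\hat X=(\hat v^1,\dots,\hat v^n)$ in advance. An unknown isometry $g$ maps sample coordinates to input coordinates. There may also be noise of either of the following kinds.

**Distributional Noise.** The entries $\hat v^i\sim\hat D_i$ are independent of each other and of $X$, and $\sum_i\|g(\hat D_i)-D_i\|_1\le\ell$. Here $g(\hat D_i)$ is the image of $\hat D_i$ under $g$.

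**Adversarial Noise.** An adversary sees an independent copy $\tilde X$ of $X$. It forms $\hat X$ by replacing at most $\ell$ entries of $g^{-1}(\tilde X)$.

In the distributional model, a coordinatewise maximal coupling also provides a copy $\tilde X$. So in both models $(\tilde X,\hat X)$ is independent of $X$, and $g(\hat v^i)=\tilde v^i$ for all but $J$ indices. Either $J\le\ell$, or $J$ is a sum of independent Bernoulli variables with $\mathbb E[J]\le\ell/2$.

The *ratio* of an algorithm is its expected cost divided by $\mathbb E[\mathrm{OPT}_k(X)]$. This is the usual competitive ratio when the optimum uses at most $k$ facilities. Lower bounds on it also hold against $\mathrm{OPT}$.

Throughout, $n$ is sufficiently large, $1\le k\le n$, and $0\le\ell\le n$. Logarithms are natural, and hidden constants are absolute. We write $X_s$ for the first $s$ entries of $X$, and set $\Lambda(x):=\log(x+16)/\log\log(x+16)$.

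## 3 LOWER BOUNDS

In this section, facilities may open anywhere at unit cost, and algorithms may be randomized.

**Theorem 3.1** (Translations)**.** *Let $g$ be an unknown translation of $\mathbb R$. In either noise model, every algorithm has ratio $\Omega(\Lambda(k+\ell)+\log\log n)$ on some instance.*

**Theorem 3.2** (Isometries)**.** *Let $g$ be an unknown isometry of $\mathbb R^d$, and let $k=1$ and $\ell=0$. Every algorithm has ratio $\Omega\big(\min\{\Lambda(n),\frac{d\log\log n}{\log(d+1)}\}\big)$ on some instance.*

For $\ell=0$, our instances use fixed distributions $\hat D_i$, and only $g$ varies. Hence the bounds persist with any number of samples. We first give an accounting lemma, and then apply it to a counter construction and to a Gaussian construction.

### 3.1 Nested Regions

**Lemma 3.3** (Nested regions)**.** *Suppose that the input depends on independent fair bits $\xi_1,\dots,\xi_h$ and starts with $h$ rounds of clients. Suppose that the sample is independent of the bits and the input. For each $a$ in a finite set $\mathcal A$, let $W_{a,1}\supseteq\dots\supseteq W_{a,h+1}$ be regions, with the sets $W_{a,1}$ pairwise disjoint. Assume the following for all $a$ and all $j\le h$.*

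1. *$W_{a,j}$ depends only on $\xi_1,\dots,\xi_{j-1}$. With the other bits fixed, the two values of $\xi_j$ give disjoint regions $W_{a,j+1}$.*
2. *With the other bits fixed, flipping $\xi_j$ changes the joint law of rounds $1,\dots,j$ by at most $1/8$ in total variation.*
3. *With probability at least $3/4$, the clients of round $j$ have total distance at least $1$ to the complement of $W_{a,j}$.*

*Then every algorithm has expected cost at least $|\mathcal A|h/4$.*

*Proof.* Fix $a$ and $j$. Let $f$ be the first facility opened in $W_{a,j}$ by the end of round $j$, and let $p$ be the probability that $f$ exists.

Fix all bits except $\xi_j$. Write $\Pr_\pm$ for the two resulting laws and $W^\pm$ for the two versions of $W_{a,j+1}$. By conditions 1 and 2,

$$\Pr\nolimits_+[f\in W_{a,j}\setminus W^+]+\Pr\nolimits_-[f\in W_{a,j}\setminus W^-]\ \ge\ \Pr\nolimits_+[f\in W_{a,j}\setminus W^+]+\Pr\nolimits_-[f\in W^+]\ \ge\ \Pr\nolimits_+[f\text{ exists}]-\tfrac18 .$$

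The same holds with the signs exchanged. Averaging shows that $W_{a,j}\setminus W_{a,j+1}$ contains an open facility with probability at least $p/2-1/16$.

If $f$ does not exist, each round-$j$ client in $W_{a,j}$ pays at least its distance to the complement. By condition 3, these clients pay at least $\max\{0,3/4-p\}\ge 3/8-p/2$ in expectation.

The two charges sum to more than $1/4$. Different pairs $(a,j)$ charge different facilities and different clients. □

### 3.2 Many Clusters: A Binary Counter

We place a hierarchical instance at every site of a long lattice. Its path is spelled out by the binary digits of the site's index, lowest digit first. Each new level then depends on one more digit of the shift. To keep the ends of the lattice from revealing the shift, we let the client density decay smoothly there.

**Lemma 3.4** (Counter)**.** *Let $h\ge3$, $k\ge10^5(4h)^h$, and $n\ge k^2$. With $\ell=0$, an unknown translation of $\mathbb R$ forces ratio $\Omega(h)$.*

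*Proof.* For an integer $s$, let $b_i(s)$ be the $i$th lowest binary digit of $s\bmod 2^h$. Define

$$\rho_j=h^{1-j},\qquad o_j(s)=\sum_{i<j}2\rho_{i+1}b_i(s),\qquad w(s)=\tfrac2k\sin^2(\pi s/k)\cdot\mathbf 1\{0\le s<k\}.$$

Then $w$ is a probability distribution on the integers. Round $j$ has $16k/\rho_j$ indices. For each of them, $\hat D_i$ is the law of $4s+o_j(s)$ with $s\sim w$. The rounds use $N\le8kh^h\le n$ indices in total. For the remaining indices, $\hat D_i$ is the point mass at $0$.

Take $\xi_j\in\{0,1\}$, set $\tau=\sum_j\xi_j2^{j-1}$, and let $g(x)=x+4\tau$.

**The benchmark.** Open facilities at the $k$ points $g(4s+o_{h+1}(s))$, $0\le s<k$. A round-$j$ client pays at most $\sum_{i\ge j}2\rho_{i+1}\le3\rho_j/h$, and the remaining clients pay nothing. So $\mathrm{OPT}_k(X)\le49k$.

**The regions.** A round-$j$ client picks a site $a$ with probability $w(a-\tau)$ and appears at $4a+o_j(a-\tau)$. Let $W_{a,j}$ be the open interval of radius $\rho_j$ around this point. These intervals are nested because $3\rho_{j+1}\le\rho_j$.

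The offset $o_j(a-\tau)$ depends on $\tau$ only modulo $2^{j-1}$. Flipping $\xi_j$ flips $b_j(a-\tau)$, and so moves $W_{a,j+1}$ by $2\rho_{j+1}$. This proves condition 1.

Let $\mathcal A$ be the set of integers in $[k/4+2^h,\,3k/4]$. Then $|\mathcal A|\ge k/4$, and $w(a-\tau)\ge1/k$ for $a\in\mathcal A$. The number of round-$j$ clients at such a site is binomial with mean at least $16/\rho_j$. By Chebyshev's inequality, it is at least $1/\rho_j$ with probability at least $3/4$. This proves condition 3.

**Indistinguishability.** In rounds $1,\dots,j$, flipping $\xi_j$ leaves the map from sites to positions unchanged. It only shifts the law of the site, by some $u\le2^h$. The function $\sqrt w$ is $\pi\sqrt2k^{-3/2}$-Lipschitz, so

$$\sum_s\big(\sqrt{w(s)}-\sqrt{w(s+u)}\big)^2\le2k\cdot\frac{2\pi^2u^2}{k^3}\le\frac{40\cdot4^h}{k^2}.$$

This squared Hellinger distance is subadditive over independent clients, and it bounds the squared total variation distance. The latter is therefore at most $40N4^h/k^2\le320(4h)^h/k\le1/64$. This proves condition 2.

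Lemma 3.3 now gives expected cost at least $kh/16$. □

### 3.3 One Cluster: Gaussian Rounds

A round of Gaussian clients locates its mean only to a limited precision, and the next round can hide below that precision. Rotations allow more rounds. We cycle through $q$ orthogonal planes, and each step uses the plane whose angle was measured longest ago.

**Lemma 3.5** (Gaussian rounds)**.** *Let $q\ge0$ be an integer with $2q+3\le\Lambda_0:=\log n/(4\log\log n)$. Let $k=1$ and $\ell=0$. A ratio of $\Omega\big(\frac{(q+1)\log\log n}{\log(2q+3)}\big)$ is forced by translations of $\mathbb R$ if $q=0$, and by isometries of $\mathbb R^{2q}$ if $q\ge1$.*

*Proof.* Let $r=\lfloor\log\Lambda_0/\log(2q+3)\rfloor\ge1$ and $h=r(q+1)$. Then $32\le h\le\Lambda_0$, and it suffices to force ratio $\Omega(h)$. Define

$$\rho_1=\frac1{\log^2n},\qquad\sigma_j=\frac{\rho_j}h,\qquad\alpha_j=\begin{cases}1&j\le q\\ \rho_{j-q}&j>q\end{cases},\qquad\rho_{j+1}=\frac{\sigma_j\alpha_j}4 .$$

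Round $j$ has $n_j=\lceil4/\rho_j\rceil\le5/\rho_j$ indices.

**Length of the input.** Put $x_j=\log(1/\rho_j)/\log(1/\rho_1)$. Since $4h\le1/\rho_1$, we have $x_{j+1}\le x_j+1+x_{j-q}$, where the last term is absent for $j\le q$. Hence $x_{j+q+1}\le(2q+3)x_j$, and $x_{h+1}\le(2q+3)^r\le\Lambda_0$. It follows that $1/\rho_h\le\sqrt n$, so the rounds use at most $10\sqrt n\le n$ indices.

**The isometry.** Take $\xi_j\in\{-1,1\}$. We define $g$, fixed points $\hat y_j$, and points $y_j$ that depend only on $\xi_1,\dots,\xi_{j-1}$. Start with $y_1=0$.

If $q=0$, let $y_{j+1}=y_j+\xi_j\sigma_j\rho_j$, let $\hat y_j=0$, and let $g(x)=x+y_{h+1}$.

If $q\ge1$, identify $\mathbb R^{2q}$ with $\mathbb C^q$, and let $\mathbf e_j$ be the basis vector with index $j\bmod q$. Let $\Phi_j$ be the sum of $\xi_m\alpha_m$ over all $m\le h$ with $m\equiv j\pmod q$. Let $\phi_j$ be the part of this sum with $m\le j$. Set

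$$y_{j+1}=y_j+\sigma_je^{\mathrm i\phi_j}\mathbf e_j,\qquad\hat y_j=-\sum_{m=j}^h\sigma_m\mathbf e_m,\qquad g(x)=y_{h+1}+Ox,$$

where $O$ is the unitary map with $O\mathbf e_j=e^{\mathrm i\Phi_j}\mathbf e_j$. Then

$$g(\hat y_j)-y_j=\sum_{m\ge j}\sigma_m\big(e^{\mathrm i\phi_m}-e^{\mathrm i\Phi_m}\big)\mathbf e_m,\qquad|\Phi_m-\phi_m|\le\rho_m+\rho_{m+q}+\dots\le2\rho_m .$$

In both cases we obtain

$$|g(\hat y_j)-y_j|\le4\sigma_j\rho_j,\qquad|\hat y_j|\le2\sigma_j,\qquad|y_{j+1}-y_j|\le\sigma_j.\tag{1}$$

Moreover, the two values of $\xi_j$ give points $y_{j+1}$ at distance at least $\sigma_j\alpha_j=4\rho_{j+1}$. For $q\ge1$, this uses $2\sin\alpha\ge\alpha$ on $[0,1]$.

**The distributions.** Let $d'=\max\{1,2q\}$. In round $j$, let $\hat D_i=\mathcal N(\hat y_j,\sigma_j^2I/d')$. For the remaining indices, let $\hat D_i$ be the point mass at $0$. By (1), one facility at $g(0)$ has expected total cost at most $1+\sum_j3n_j\sigma_j\le16$.

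**The regions.** We apply Lemma 3.3 with a single site. Let $W_j$ be the open ball of radius $\rho_j$ around $y_j$. Nestedness and condition 1 follow from the bounds above.

For $m\le j$, flipping $\xi_j$ does not change $y_m$. By (1), it moves the mean of round $m$ by at most $8\sigma_m\rho_m$, and the covariance is unchanged. The Kullback–Leibler divergence between the two laws of rounds $1,\dots,j$ is thus at most

$$\sum_m32d'n_m\rho_m^2\le320d'\rho_1=o(1).$$

Pinsker's inequality gives condition 2.

A round-$j$ client has expected distance at most $2\sigma_j$ from $y_j$. It is therefore farther than $\rho_j/2$ with probability at most $4/h$. With probability at least $1-8/h\ge3/4$, at least half of the round lies within $\rho_j/2$ of $y_j$. This gives condition 3.

Hence the expected cost is at least $h/4$. □

*Proof of Theorem 3.1.* Lemma 3.5 with $q=0$ gives $\Omega(\log\log n)$. This also covers the other terms when $k$ or $\ell$ is bounded. Lemma 3.4, applied with $\min\{k,\lfloor\sqrt n\rfloor\}$ in place of $k$, gives $\Omega(\Lambda(k))$.

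For $\Omega(\Lambda(\ell))$, we adapt the erasure argument of Anonymous (2027). Take the largest $h$ with $2h^h\le\ell$, and use $\rho_j$, $o_j$ and $\tau$ from Lemma 3.4. Round $j$ has $1/\rho_j$ clients at $o_j(\tau)$. All later clients are at $\theta=o_{h+1}(\tau)$, so $\mathrm{OPT}_1(X)\le4$. With $g(x)=x+\theta$, the all-zero sample has noise at most $2h^h$ in either model. Lemma 3.3, applied to the open intervals of radius $\rho_j$ around $o_j(\tau)$, gives cost at least $h/4$.

The largest of the three bounds proves the theorem. □

*Proof of Theorem 3.2.* Apply Lemma 3.5 with $q=\min\{\lfloor d/2\rfloor,\lfloor\Lambda_0/3\rfloor\}$, in a subspace of $\mathbb R^d$. Facilities outside the subspace do not help, since they can be projected onto it. □

## 4 MATCHING ALGORITHMS

**Theorem 4.1** (Translations)**.** *Let $g$ be an unknown translation of $\mathbb R^d$. A single algorithm has ratio $O(\Lambda(k+\ell)+\log\log n)$ for all $k$ and $\ell$, in both noise models.*

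**Theorem 4.2** (Isometries)**.** *Let $g$ be an unknown isometry of $\mathbb R^d$, and let $k=1$ and $\ell=0$. There is an algorithm with ratio $O\big(\min\{\Lambda(n),\frac{d\log\log n}{\log(d+1)}\}\big)$.*

Both algorithms realign the sample from time to time. We first describe their common part, and then bound the number of alignments that each needs.

### 4.1 Buying Advice in Phases

For a set $F$ of open facilities, let $\kappa_F(v):=\min_f(\mathbf 1\{f\notin F\}c_f+|v-f|)$. Any way of serving $v$ costs at least this much.

**Fact 4.3** (Anonymous, 2027, Lemmas B.1 and 3.3)**.** *Run Meyerson's algorithm on a fixed sequence $X$, allowing extra facilities to be opened between arrivals.*

*(a) Given the current open set $F$, its expected cost on the next client $v$ is $O(\kappa_F(v))$.*

*(b) Its expected cost on any fixed subsequence $S$ is $O(\Lambda(|S|))\cdot\mathrm{OPT}(X)$.*

Part (b) is the cited Lemma 3.3 applied to $S$, with the facilities opened for other clients counted as extra.

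**The template.** Time is divided into phases. At its start, phase $j$ is given *advice*: a facility set $F_{j,B}$ of opening cost at most $B$, possibly empty, for each $B\in\{1,2,4,\dots\}$. The phases and the advice depend only on the sample and the past clients. We run Meyerson's algorithm throughout. As soon as its spending within phase $j$ reaches $B$, we open $F_{j,B}$.

**Lemma 4.4** (Phase cost)**.** *Fix $X$ and $\hat X$. The template has expected cost $O(\Lambda(n))\cdot\mathrm{OPT}(X)$.*

*Further, let $B\ge\mathrm{OPT}(X)$ be a power of two, and let $S$ be a set of clients. Suppose that the clients outside $S$ occupy at most $N$ phases, and that in each such phase $j$ they have total distance $O(B)$ to $F_{j,B}$. Then the expected cost is $O(N+\Lambda(|S|))\cdot B$.*

*Proof.* The advice costs at most twice the spending of Meyerson's algorithm, so it suffices to bound that spending. Fact 4.3(b) gives the first claim and accounts for $S$.

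Consider one of the $N$ phases, and the clients that arrive in it before $F_{j,B}$ is opened. Excluding the last, their $\kappa$-values sum to less than $B$, since each pays at least its $\kappa$-value. The last has $\kappa$-value at most $\mathrm{OPT}(X)$. The later clients outside $S$ have total $\kappa$-value $O(B)$. By Fact 4.3(a), the phase contributes $O(B)$ in expectation. □

### 4.2 Comparing the Sample with the Input

For $R>0$, let $\psi_R$ be the feature map of the Gaussian kernel, so that $\langle\psi_R(x),\psi_R(y)\rangle=e^{-|x-y|^2/R^2}$. For a multiset $Y$, let $\mu_R(Y)=\sum_{y\in Y}\psi_R(y)$. The distance $\|\mu_R(Y)-\mu_R(Y')\|$ is unchanged when the same isometry is applied to $Y$ and $Y'$.

Let $U$ be the list of unordered pairs $\{v^i,\tilde v^i\}$. Given $U$, the input takes one entry of each pair by independent fair coins. As a function of $U$, fix an optimal solution $F^*$ for these $2n$ points with at most $2k$ facilities, together with its clusters. Its cost $B^*$ satisfies

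$$1\le\mathrm{OPT}(X)\le B^*,\qquad\mathbb E[B^*]\le2\,\mathbb E[\mathrm{OPT}_k(X)].$$

**Lemma 4.5** (Sampling)**.** *There is a constant $C$ such that, given $U$, the following hold for all $s\le n$ with probability at least $1-1/n$.*

*(a) For every $R>0$, $\|\mu_R(X_s)-\mu_R(\tilde X_s)\|\le C\sqrt{s\log n}$.*

*(b) If a cluster of $F^*$ contains $a$ entries of $X_s$ and $\tilde a$ entries of $\tilde X_s$, then $a\le2\tilde a+C\log n$.*

The proof is in Section A. Let $\mathcal E$ be the event that (a) and (b) hold and $J\le C(\ell+\log n)$. By a Chernoff bound, the last condition fails with probability at most $1/n$, independently of $X$. So by the first claim of Lemma 4.4, outcomes outside $\mathcal E$ contribute $O(\Lambda(n)/n)\,\mathbb E[B^*]$ to the expected cost. **From now on we assume $\mathcal E$.**

Let $P=C_0(k+\ell+\log n)^{10}$ for a sufficiently large constant $C_0$. Replacing one point changes $\mu_R$ by at most $2$ in norm. Hence

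$$\|\mu_R(X_s)-\mu_R(g(\hat X_s))\|\le s^{0.6}\qquad\text{for all }R>0\text{ and }P\le s\le n.\tag{2}$$

### 4.3 Translations

Write $g(x)=x+\theta$. After $s$ clients, let $R$ be the least value, no smaller than $1/s$, such that $|v^i-v^{i'}|\le R$ for at least $s^{1.9}$ pairs $(i,i')\in[s]^2$. Let $\hat\theta_s$ minimize $\|\mu_R(X_s)-\mu_R(\hat X_s+u)\|$ over $u\in\mathbb R^d$. A minimizer exists because the inner product of the two terms is positive, continuous in $u$, and vanishes at infinity.

**Lemma 4.6** (Alignment)**.** *If $s\ge P$, then $|\hat\theta_s-\theta|\le576B^*s^{-5/4}$.*

*Proof.* At least $s/2$ of the clients lie within $2B^*/s$ of their facility in $F^*$. Among these, at least $s^2/(8k)\ge s^{1.9}$ ordered pairs share a facility. Thus $R\le4B^*/s$.

Let $\mu=\mu_R(X_s)$, so that $\|\mu\|^2\ge s^{1.9}/e$. Let $w=\hat\theta_s-\theta$, and assume $w\ne0$. By (2), translation invariance, and the choice of $\hat\theta_s$, both $\mu$ and $\mu_R(X_s+w)$ are within $s^{0.6}$ of $\mu_R(\hat X_s+\hat\theta_s)$. Repeating the shift gives

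$$\|\mu-\mu_R(X_s+mw)\|\le2ms^{0.6}\qquad\text{for all integers }m\ge0.$$

Hence $\langle\mu,\mu_R(X_s+mw)\rangle\ge\|\mu\|^2/2$ whenever $0\le m\le\|\mu\|/(4s^{0.6})$. All these inner products are nonnegative, so

$$\sum_{m\ge0}\langle\mu,\mu_R(X_s+mw)\rangle\ge\frac{\|\mu\|^3}{8s^{0.6}}\ge\frac{s^{2.25}}{36}.$$

On the other hand, the sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. So $\sum_me^{-|x-mw|^2/R^2}\le1+2R/|w|$ for every $x$, and the sum above is at most $s^2(1+2R/|w|)$. Since $s^{1/4}\ge72$, we obtain $|w|\le144Rs^{-1/4}$. □

**The algorithm.** Let $t_0=0$, $t_1=2$, and $t_{j+1}=\min\{n,\lceil t_j^{5/4}\rceil\}$. Phase $j$ consists of clients $t_j+1,\dots,t_{j+1}$, so there are $O(\log\log n)$ phases. Phase $0$ has empty advice. For $j\ge1$, choose $F_{j,B}$ of opening cost at most $B$ to maximize the number of entries of $\hat X_{t_{j+1}}+\hat\theta_{t_j}$ that can be connected to it at total cost at most $B$.

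*Proof of Theorem 4.1.* Let $B$ be the power of two in $[1200B^*,2400B^*)$. Consider a phase with $t_j\ge P$, and write $t=t_{j+1}$ and $F=F_{j,B}$. Lemma 4.6 gives $t\,|\hat\theta_{t_j}-\theta|\le1152B^*$. So $F^*$ connects all uncorrupted entries of $\hat X_t+\hat\theta_{t_j}$ within the budget. By its definition, $F$ then connects at least $t-J$ entries.

Call an index $i\le t$ *kept* if it is uncorrupted and its entry is connected to $F$. All but $2J$ indices are kept, and

$$\sum_{i\text{ kept}}\operatorname{dist}(\tilde v^i,F)\le B+1152B^*\le2B.$$

Take a cluster of $F^*$ with facility $f$ that contains $a\ge2C\log n+8J$ entries of $X_t$. By Lemma 4.5(b), it contains at least $a/4$ kept entries $\tilde v^i$. Averaging the triangle inequality over them gives

$$a\cdot\operatorname{dist}(f,F)\le4\sum_{\text{kept }\tilde v^i\text{ in the cluster}}\big(|f-\tilde v^i|+\operatorname{dist}(\tilde v^i,F)\big).$$

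Summing over such clusters, their clients have total distance at most $5B^*+8B$ to $F$.

Put the other $O(k(\ell+\log n))$ clients of the phase into $S$. Also put into $S$ the at most $2P^{5/4}$ clients of phases with $t_j<P$. Then $|S|\le(k+\ell+\log n)^{O(1)}$. Lemma 4.4 bounds the cost by $O(\Lambda(k+\ell)+\log\log n)\,B^*$, and taking expectations completes the proof. □

### 4.4 Isometries

Now let $k=1$ and $\ell=0$, so that the algorithm knows $P$. We may assume $d\le\log n$, since otherwise Meyerson's algorithm proves Theorem 4.2. Let $\hat c$ minimize $\sum_i|\hat v^i-\hat c|$, and set

$$\beta=10^4\Big(1+\sum_i|\hat v^i-\hat c|\Big)=O(\mathrm{OPT}_1(\tilde X)),\qquad R_s=\beta/s.$$

A *checkpoint* is a power of two in $[P,n]$. An isometry $\gamma$ *fits* checkpoint $s$ if $\|\mu_{R_s}(X_s)-\mu_{R_s}(\gamma(\hat X_s))\|\le s^{0.6}$. By (2), $g$ fits every checkpoint.

**The algorithm.** The initial phase has empty advice. Phase $1$ starts at the first checkpoint. When phase $j$ starts, at a checkpoint $t_j$, choose an isometry $\gamma_j$ that fits all checkpoints so far, or any isometry if none does. The advice $F_{j,B}$ is the facility of cost at most $B$ nearest to $\gamma_j(\hat c)$, if there is one. The next phase starts at the first later checkpoint $s$ at which fewer than $s/2$ entries of $X_s$ lie within $R_s$ of $\gamma_j(\hat c)$.

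Each checkpoint determines the image of one point very accurately, as the next lemma shows. Its proof is in Section A.

**Lemma 4.7** (Landmarks)**.** *For each checkpoint $s$ there is a point $m_s$, with $|m_s-\hat c|\le R_s/5$, such that every $\gamma$ that fits $s$ satisfies the following.*

*(a) At least $s/2$ entries of $X_s$ lie within $R_s/2$ of $\gamma(\hat c)$.*

*(b) $|\gamma(m_s)-g(m_s)|\le3R_ss^{-0.4}$.*

**Lemma 4.8** (Phase growth)**.** *If $a\ge1$ and phase $a+2d$ occurs, then $t_{a+2d}\ge t_a^{1+d/5}$.*

*Proof.* Let $u_j=\gamma_j-g$. This is an affine map, and its linear part $A_j$ has norm at most $2$. Write $y_i=m_{t_i}$. Lemma 4.7(b) gives $|u_j(y_i)|\le3\beta t_i^{-1.4}$ for $i\le j$.

Phase $j$ ends at $t_{j+1}$. So Lemma 4.7(a), applied to $g$, implies $|u_j(\hat c)|>R_{t_{j+1}}/2$. Since $|y_{j+1}-\hat c|\le R_{t_{j+1}}/5$, we get $|u_j(y_{j+1})|\ge\beta/(10t_{j+1})$.

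Put $z_i=t_i^{1.4}(y_{i+1}-y_i)/\beta$. The bounds above give

$$|z_i|\le t_i^{0.4},\qquad|A_jz_i|\le6\ \ (i<j),\qquad|A_jz_j|+3\ge\frac{t_j^{1.4}}{10t_{j+1}}.\tag{3}$$

Let $\Sigma_j=I+\sum_{a\le i<j}z_iz_i^\top$. We bound $\det\Sigma_{a+2d}$ in two ways.

**From below.** Let $a\le j<a+2d$. By (3), $\|A_j\Sigma_jA_j^\top\|\le4+36(2d-1)\le72d$. Hence $|A_jz_j|^2\le72d\,z_j^\top\Sigma_j^{-1}z_j$, and

$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+z_j^\top\Sigma_j^{-1}z_j\ge\frac{(|A_jz_j|+3)^2}{144d}\ge\frac{t_j^{2.8}}{14400d\,t_{j+1}^2}.$$

Multiplying over $j$ gives

$$\det\Sigma_{a+2d}\ge(14400d)^{-2d}\Big(\frac{t_a}{t_{a+2d}}\Big)^2\prod_{j=a}^{a+2d-1}t_j^{0.8}.$$

**From above.** The determinant equals the sum of the $2^{2d}$ principal minors of the Gram matrix of $z_a,\dots,z_{a+2d-1}$. Minors of order greater than $d$ vanish. By Hadamard's inequality and (3), each of the others is at most $\prod_{j=a+d}^{a+2d-1}t_j^{0.8}$.

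Comparing the two bounds yields $t_{a+2d}\ge t_a^{1+0.4d}(28800d)^{-d}$. The lemma follows because $t_a\ge P\ge(28800d)^5$. □

*Proof of Theorem 4.2.* By Lemma 4.8, the number of phases is $N=O(d\log\log n/\log(d+1))$. Let $f^*$ attain $\mathrm{OPT}_1(X)$. Let $B$ be the least power of two that is at least $\mathrm{OPT}_1(X)+\beta$, so that $\mathbb E[B]=O(\mathbb E[\mathrm{OPT}_1(X)])$.

Consider a phase $j\ge1$. By Lemma 4.7(a), $\gamma_j$ passes the algorithm's test at $t_j$. Let $s$ be the last checkpoint of the phase at which it passes. Then the phase ends by time $2s$.

Among the at least $s/2$ clients within $R_s$ of $\gamma_j(\hat c)$, one lies within $2B/s$ of $f^*$. Hence $|\gamma_j(\hat c)-f^*|\le3B/s$. Since $c_{f^*}\le B$, the facility $F_{j,B}$ lies within $6B/s$ of $f^*$. The clients of the phase therefore have total distance at most $13B$ to it.

Apply Lemma 4.4, with $S$ the at most $2P$ clients of the initial phase. Since $\Lambda(2P)=O(\log\log n)$, the ratio is $O(d\log\log n/\log(d+1))$. The bound $O(\Lambda(n))$ is the first claim of that lemma. □

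## 5 CLOSING REMARKS

For a translated sample in Euclidean space, the $\Lambda(n)$ guarantee improves to $\log\log n$ when there are few clusters and little other noise, and it can improve no further. With polynomially many clusters, it cannot improve beyond a constant factor. For general isometries, our upper bound covers only $k=1$ and $\ell=0$. The joint dependence on $d$, $k$ and $\ell$ remains open, as does attaining these rates in polynomial time.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Learning-augmented facility location with samples. Under review at *ICLR*, 2027.

C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. *NeurIPS*, 2022.

Y. Azar, D. Panigrahi, and N. Touitou. Online graph algorithms with predictions. *SODA*, 2022.

B.-E. Chérief-Abdellatif and P. Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 2022.

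D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.

D. Fotakis, E. Gergatsouli, T. Gouleakis, N. Patris, and T. Tolias. Improved bounds for online facility location with predictions. *AAAI*, 2025.

A. Gupta, G. Kehne, and R. Levin. Set covering with our eyes wide shut. *SODA*, 2024.

A. Hebbar, R. Kumar, R. Levin, J. Naor, and D. Panigrahi. Online algorithms with a sample: tight bounds and adversarial robustness. arXiv:2609.21889, 2026.

S. H.-C. Jiang, E. Liu, Y. Lyu, Z. G. Tang, and Y. Zhang. Online facility location with predictions. *ICLR*, 2022.

A. Meyerson. Online facility location. *FOCS*, 2001.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

Y. Tsin and T. Kanade. A correlation-based approach to robust point set registration. *ECCV*, 2004.

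A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A OMITTED PROOFS FROM SECTION 4

*Proof of Lemma 4.5.* **Part (a).** Fix $s$, and let $\varepsilon\in\{-1,1\}^s$ encode the fair coins. For $r\ge0$, let $K_r(x,y)=\mathbf 1\{|x-y|\le r\}$ and

$$Q_r=\sum_{i,j\le s}\big(K_r(v^i,v^j)-K_r(v^i,\tilde v^j)-K_r(\tilde v^i,v^j)+K_r(\tilde v^i,\tilde v^j)\big).$$

Then $Q_r=\varepsilon^\top M_r\varepsilon$, where $M_r$ is determined by $U$ and has entries in $[-2,2]$. Its trace, Frobenius norm and operator norm are each at most $2s$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for an absolute constant $c>0$,

$$\Pr\big[|\varepsilon^\top M\varepsilon-\operatorname{tr}M|>x\big]\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$

As $r$ varies, $M_r$ takes only $O(s^2)$ values. For large $C$, a union bound shows that $Q_r\le C^2s\log n$ for all $r$ and $s$, except with probability $1/(2n)$.

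Now draw $r$ so that $\Pr[r\ge u]=e^{-u^2/R^2}$ for all $u\ge0$. Then $\|\mu_R(X_s)-\mu_R(\tilde X_s)\|^2=\mathbb E_r[Q_r]$, which proves (a) for all $R$ at once.

**Part (b).** Fix $s$ and a cluster. Pairs with both entries in the cluster contribute equally to $a$ and $\tilde a$. Suppose that $m\ge1$ pairs have exactly one entry in it; if there are none, the claim is immediate. The inequality $a>2\tilde a+x$ requires more than $2m/3+x/3$ of these $m$ entries to belong to the input. By Hoeffding's inequality, this has probability at most

$$\exp\big(-2(m/6+x/3)^2/m\big)\le e^{-4x/9}.$$

Take $x=C\log n$, and apply a union bound over the at most $2n^2$ choices of $s$ and the cluster. □

*Proof of Lemma 4.7.* Write $R=R_s$. Let $\varphi(x)=\sum_{i\le s}e^{-|x-\hat v^i|^2/R^2}$, and let $m_s$ maximize $\varphi$. By the choice of $\beta$, at least $0.99s$ entries of $\hat X_s$ lie within $R/100$ of $\hat c$. Thus $\varphi(m_s)\ge\varphi(\hat c)\ge0.989s$.

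Let $W$ be the closed ball of radius $R/5$ around $\hat c$. Outside $W$,

$$\varphi\le\big(0.01+0.99e^{-0.19^2}\big)s<0.97s.$$

In particular, $m_s\in W$.

The largest eigenvalue of the Hessian of one summand of $\varphi$ is $(4u-2)e^{-u}/R^2$, where $u=|x-\hat v^i|^2/R^2$. This is always below $1/R^2$, and it is below $-1.7/R^2$ when $u\le0.21^2$. Hence $\nabla^2\varphi\preceq-(s/R^2)I$ on $W$.

For an isometry $\gamma$, put $\varphi_\gamma(x)=\varphi(\gamma^{-1}(x))=\langle\psi_R(x),\mu_R(\gamma(\hat X_s))\rangle$. Suppose that $\gamma$ fits $s$.

**Part (a).** Since $\|\psi_R(x)\|=1$,

$$\sum_{i\le s}e^{-|\gamma(\hat c)-v^i|^2/R^2}\ge\varphi(\hat c)-s^{0.6}\ge0.97s.$$

If fewer than $s/2$ clients were within $R/2$ of $\gamma(\hat c)$, this sum would be at most $s(1+e^{-1/4})/2<0.9s$, a contradiction.

**Part (b).** Both $\gamma$ and $g$ fit $s$, and $\psi_R$ is $(\sqrt2/R)$-Lipschitz. So at every point,

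$$|\varphi_\gamma-\varphi_g|\le2s^{0.6},\qquad|\nabla\varphi_\gamma-\nabla\varphi_g|\le3s^{0.6}/R.$$

At $x=\gamma(m_s)$, the first bound gives $\varphi_g(x)\ge0.97s$, and so $x\in g(W)$. The second gives $|\nabla\varphi_g(x)|\le3s^{0.6}/R$, because $\nabla\varphi_\gamma(x)=0$. On the convex set $g(W)$, the function $\varphi_g$ is $(s/R^2)$-strongly concave, and its gradient vanishes at $g(m_s)$. Therefore $|x-g(m_s)|\le3Rs^{-0.4}$. □
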